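# Removing the Big-M Barrier for Constrained Optimization on Single-Flip Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraints are usually passed to a quadratic unconstrained binary optimization (QUBO) solver as a penalty with a weight $M$. An ideal Gibbs sampler only needs $M$ to be large enough. An annealer that flips one bit at a time also needs $M$ to be small enough, and the two requirements can be incompatible. Here we ask whether the problem can be rewritten so that no weight is too large. We first show that encodings with an affine decoder cannot achieve this for the natural moves of one-hot, permutation or budget constraints, however many bits they use. We then show that a quadratic decoder suffices. For any list of multi-bit moves, we construct one QUBO whose number of bits is linear in the number of variables plus the size of the list. At every temperature, and for all weights above an explicit threshold, single-flip Metropolis dynamics on this QUBO mixes within a polynomial factor of the standard spectral bound for the chain that performs the moves directly. The run time does not depend on $M$.

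---

Many annealers and Ising machines minimize a quadratic function by changing one bit at a time. Constraints enter through a penalty of weight $M$. If $M$ is too small, the outputs are infeasible. If it is too large, they are feasible but poor. This is the Big-$M$ problem [1, 2].

Alessandroni et al. [1] model the solver as a Gibbs sampler. They call a QUBO an $\eta$-reformulation if its output is feasible and below a target energy with probability at least $\eta$. They prove that the smallest sufficient weight $M^*_\eta$ is hard to compute, and they give an algorithm that bounds it from above. In their model the good weights form a half-line, because the Gibbs law conditioned on feasibility does not depend on $M$. In their Digital Annealer experiments the good weights form a window, which narrows as the instance grows. Its upper edge comes from the dynamics: a single-flip solver must cross the penalty to get from one feasible point to another [3].

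Existing remedies take three forms. Lagrange multipliers can lower the required weight, and with it the barrier [3, 4]. The domain-wall encoding removes the barrier between consecutive values of one discrete variable [5, 6], and the twisted-ring encoding closes this path into a cycle for a restricted class of costs [7]. Finally, one can change the solver, by giving it constraint-preserving moves [8, 9] or by repeatedly deforming its Hamiltonian so that one flip stands for several [10]. We know of no fixed QUBO that removes the barrier for general constraints and objectives. Auxiliary bits typically add barriers of their own [11].

In this work, we ask whether a reformulation can restore the half-line of the Gibbs model for an unmodified single-flip solver. The answer depends on the degree of the map that decodes bit strings into solutions. For affine decoders we find a winding-number obstruction and show that it is the only one. With a quadratic decoder we give a general construction. It keeps the usual QUBO and adds a *tunnel* for each allowed move. Between feasible points, the penalty is zero along the tunnel and the objective changes exactly once.

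The closest theoretical precedents are reductions that preserve improving paths in local search [12] or connectivity of solution sets [13]. They do not control thermal weights or relaxation times. We borrow the computation and erasure of scratch data along a flat reversible path from Bennett [14], the clock from Feynman [15], and path comparison of Markov chains from Diaconis and Saloff-Coste [16].

## Results

We first fix the solver model and exhibit two obstacles. We then give the construction and its guarantee, and apply it to the constraint classes benchmarked in Ref. [1].

### A. The Big-M problem for single-flip solvers

Consider the problem

$$
\operatorname*{minimize}_{x\in\{0,1\}^n}\ E^{(o)}(x)=x^tQx\quad\text{subject to}\quad Ax=b, \tag{P}
$$

with feasible set $\mathcal F$. Its standard reformulation $(\mathrm P_M)$ has energy $E^{(o)}+ME^{(p)}$, where $E^{(p)}=(Ax-b)^2$. More generally, we allow $E^{(p)}$ to be any quadratic polynomial with integer coefficients that is nonnegative on the cube and vanishes exactly on $\mathcal F$.

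We write a quadratic polynomial on the cube as

$$
E(x)=E(0)+B(x,x),\qquad B(u,v)=\sum_{i\ge j}J_{ij}u_iv_j, \tag{1}
$$

and put $\|E\|=\sum_{i\ge j}|J_{ij}|$. Any two values of $E$ differ by at most $\|E\|$.

The solver is *single-flip Metropolis dynamics*. In each step it idles with probability $1/2$. Otherwise it picks a uniformly random bit and flips it with probability $\min\{1,e^{-\beta\Delta E}\}$. Tuning the weight and the schedule does not always rescue $(\mathrm P_M)$.

**Proposition 1.** *Take $4m$ bits with constraints $x_{j,1}+x_{j,2}=1$ and $x_{j,3}+x_{j,4}=1$ for $j=1,\dots,m$, and objective*

$$
E^{(o)}=\sum_{j=1}^m\big[(m+3)(x_{j,1}+x_{j,2})+x_{j,4}\big].
$$

*Start the solver on $(\mathrm P_M)$ from a uniformly random string. For every $M>0$ and every schedule $\beta_1,\dots,\beta_T\ge0$, it visits an optimal feasible point with probability at most $(T+1)(3/4)^m$.*

The proof is in Appendix A. This instance is easy to repair by hand, but we want a repair that works for every objective.

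Our point of comparison is a solver that can make multi-bit moves. A *move list* consists of distinct nonzero vectors $\delta_1,\dots,\delta_K\in\{0,\pm1\}^n$ and is closed under negation. Let $d_k$ be the number of nonzero entries of $\delta_k$. A move is *applicable* at $x$ if $x+\delta_k\in\{0,1\}^n$. The *move graph* joins feasible points that differ by a move. We assume that it is connected and has at least two vertices.

The *move chain* picks $k$ uniformly and, if $x+\delta_k\in\mathcal F$, applies the Metropolis rule to $E^{(o)}$. Its stationary law is $\pi_\beta\propto e^{-\beta E^{(o)}}$ on $\mathcal F$, and we denote its spectral gap by $\gamma_\beta$. This chain involves no penalty.

**Definition 2.** An *encoding* is a set $S\subseteq\{0,1\}^N$ together with a surjective *decoder* $\phi:S\to\mathcal F$. It is *affine* if $\phi$ is the restriction of an affine map. It is *barrier-free* if the following holds for every $Q$, every $y\in S$ and every neighbor $x'$ of $\phi(y)$ in the move graph. Some single-flip path in $S$ leads from $y$ to $\phi^{-1}(x')$, and along it $E^{(o)}\circ\phi$ never exceeds $\max\{E^{(o)}(\phi(y)),E^{(o)}(x')\}$.

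A *reformulation* based on $(S,\phi)$ is a QUBO $\tilde E^{(o)}+M\tilde E^{(p)}$. Here $\tilde E^{(p)}$ is nonnegative and integer-valued with zero set $S$, and $\tilde E^{(o)}=E^{(o)}\circ\phi$ on $S$. Extending the definition of Ref. [1], we call it an *$\eta$-reformulation with threshold $E_f$* if, with probability at least $\eta$, the solver's output lies in $S$ and decodes to a point of objective at most $E_f$.

The standard encoding, slack variables, binary expansions of integers and domain walls are all affine. Call a closed walk in the move graph *balanced* if it uses every vector $\delta$ as often as $-\delta$.

**Theorem 3.** *An affine barrier-free encoding exists if and only if every closed walk in the move graph is balanced.*

Necessity holds for any number of bits and any set $S$, whether or not a quadratic penalty describes it. For a one-hot variable, the condition says that the move graph is a tree. The domain-wall encoding realizes a path, and no affine encoding can add even one edge to it.

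Appendix B proves the theorem. It also shows that any encoding that treats one-hot variables separately and supports pairwise interactions is affine. A general solution must therefore tie different variables together.

### B. A reformulation with tunnels

To guarantee convergence from an arbitrary string, we need the original penalty to have no traps:

**(D)** At every $x\notin\mathcal F$, some single flip or applicable move lowers $E^{(p)}$.

Some assumption is necessary, since finding a feasible point is NP-hard in general. Put

$$
N=7n+1+\sum_{k=1}^K(d_k+11),\qquad \ell=7n+24,\qquad L=6N^2\|E^{(o)}\|.
$$

**Theorem 4.** *From (P) and a move list one can construct in polynomial time a reformulation on $N$ bits with the following properties.*

*(a) Its encoding is barrier-free and its decoder is quadratic. The encoding and $\tilde E^{(p)}$ do not depend on $Q$.*

*(b) Let $\mu_\beta\propto e^{-\beta\tilde E^{(o)}}$ be the Gibbs law on $S$. Its decoded law is proportional to $w(x)\pi_\beta(x)$, where*

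$$
w(x)=1+\sum_{k\text{ applicable at }x}(4n+3d_k+23)\le K\ell .
$$

*(c) Assume (D). Let $\beta>0$, $\epsilon\in(0,1)$ and $\Theta=N+\beta\|E^{(o)}\|+\ln(1/\epsilon)$. Suppose that*

$$
T\ \ge\ \Big(T_0+\frac{10\,\ell^2N}{\gamma_\beta}\Big)\Theta
\qquad\text{and}\qquad
M\ \ge\ L+\frac1\beta\ln\frac T\epsilon , \tag{2}
$$

*where $T_0$ is a fixed polynomial in $N$ and $\|E^{(p)}\|$. Then, from every initial string, the solver's state after $T$ steps is within total variation distance $\epsilon$ of $\mu_\beta$. For initial strings in $S$, assumption (D) is not needed and one may take $T_0=0$.*

In particular, suppose that $w$ is constant on $\mathcal F$ and $\pi_\beta(E^{(o)}\le E_f)\ge\eta+\epsilon$. Then *every* weight in the half-line (2) gives an $\eta$-reformulation, with the same run time.

**The bits.** Let $D_k$ be the support of $\delta_k$, ordered increasingly. Write $\delta_k=\xi_k^+-\xi_k^-$, where $\xi_k^\pm$ indicates the entries equal to $\pm1$. On $D_k$, we call $\xi_k^-$ the *old* pattern and $\xi_k^+$ the *new* pattern. We use four groups of bits.

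1. A *working register* $z\in\{0,1\}^n$.
2. A *stack* of $2n$ cells. Cell $j$ has three bits $s_j^0,s_j^1,s_j^*$ and occupation $a_j=s_j^0+s_j^1+s_j^*$. It watches the coordinate $i(j)\in\{1,\dots,n\}$ with $i(j)\equiv j \pmod n$. The stack will hold two copies of $z$, with the coordinates in $D_k$ masked by $*$.
3. Three *flags* $f_k,g_k,h_k$ for each move.
4. A *clock* bit $\tau_v$ for each vertex of a graph $\Gamma$. This graph consists of $K$ cycles that share one vertex $o$. Cycle $k$ has $d_k+8$ further vertices, called positions $1,\dots,d_k+8$. A vertex is *lit* if $\tau_v=1$.

There are $N$ bits in total.

Each clock vertex prescribes the values of certain other bits. The vertex $o$ prescribes zero for all flags and stack bits. Every position on cycle $k$ prescribes zero for

- the flags of all other moves,
- $s_j^*$ when $i(j)\notin D_k$,
- $s_j^0$ and $s_j^1$ when $i(j)\in D_k$.

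The remaining prescriptions are in the table, where $d=d_k$.

| Position | $f_k$ | $g_k$ | $h_k$ | $z$ on $D_k$ | Stack |
|---|---|---|---|---|---|
| $1$ | free | 0 | 0 | old | empty |
| $2$ | 1 | 0 | 0 | old | any |
| $3$ | 1 | free | 0 | old | full |
| $3+p$, for $1\le p\le d$ | 1 | 1 | 0 | first $p-1$ new, $p$-th free, rest old | full |
| $d+4$ | 1 | 1 | free | new | full |
| $d+5$ | 1 | free | 1 | new | full |
| $d+6$ | 1 | 0 | 1 | new | any |
| $d+7$ | 1 | 0 | free | new | empty |
| $d+8$ | free | 0 | 0 | new | empty |

"Empty" prescribes zero for all stack bits. "Full" prescribes no individual bit and is enforced by (V4) below. Adjacent vertices never prescribe opposite values.

A string is *valid* if it satisfies four conditions.

- **(V1)** The lit vertices are one vertex, or the two ends of an edge, of $\Gamma$.
- **(V2)** All prescriptions of the lit vertices are met.
- **(V3)** For $\alpha\in\{0,1\}$, $s_j^\alpha=1$ implies $z_{i(j)}=\alpha$.
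- **(V4)** The occupied cells form an initial segment. All cells are occupied if a lit vertex is marked "full".

Suppose that (V1)–(V3) hold and that a position on cycle $k$ is lit. Then only one bit of cell $j$ can be on: $s_j^*$ if $i(j)\in D_k$, and $s_j^{z_{i(j)}}$ otherwise. We call this bit *admissible*.

**The valid strings.** For each $x\in\{0,1\}^n$ there is a *hub* $[x]$, in which $z=x$, only $o$ is lit, and all other bits are zero.

If $\delta_k$ is applicable at $x$, a *tunnel* of valid strings leads from $[x]$ to $[x+\delta_k]$. The clock advances around cycle $k$ by lighting the next vertex and then extinguishing the previous one. At each position the free bit is flipped. At positions $2$ and $d+6$, the stack is instead filled or emptied, one cell at a time. Every step is a single flip.

The interior of the tunnel has one string for each of the $d+9$ clock edges, two for each of the $d+6$ positions with a free bit, and $2n+1$ for each of the other two positions. The total is $4n+3d+23$, so a tunnel has at most $\ell$ edges. Every valid string that is not a hub lies in exactly one tunnel, because the clock determines $k$ and the entries of $z$ outside $D_k$ determine $x$.

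We call the flip of $h_k$ at position $d+4$ the *jump*. Define $\phi=x$ before the jump and $\phi=x+\delta_k$ after it, and put $\phi([x])=x$.

**The energy.** Let $r=(s_1^1,\dots,s_n^1)$ and $c=(s_{n+1}^1,\dots,s_{2n}^1)$. Define the vectors

$$
u=z-r-\sum_k\big(f_k\xi_k^-+h_k\delta_k\big),\qquad c^\pm=c+\sum_kg_k\xi_k^\pm ,
$$

which are linear in the bits. To a polynomial $E$ of the form (1) we associate the quadratic polynomial

$$
\hat E=E(z)-B(u,c^+)-B(c^-,u). \tag{3}
$$

The last two terms vanish while the stack is being filled or emptied. While $z$ is being rewritten, they cancel the change in $E(z)$.

**Lemma 5.** *On valid strings, $\hat E=E\circ\phi$ and $\phi=z-(\sum_kg_k)\,u$. On arbitrary strings, one flip changes $\hat E$ by at most $6N^2\|E\|$.*

*Proof.* At a hub, $c^\pm=0$ and the claims hold. Consider the tunnel from $[x]$ to $[x+\delta]$, and drop the index $k$.

If $g=0$ and at most $n$ cells are occupied, then $c^\pm=0$ and $z=\phi$. Hence $\hat E=E(\phi)$.

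In all other cases, $f=1$ and the first $n$ cells are occupied. Then $r=x-\xi^-$, so

$$
u=z-x-h\delta=z-\phi .
$$

If $u=0$, then $\hat E=E(z)=E(\phi)$.

If $u\ne0$, the string lies between positions $4$ and $d+4$, before the jump. There $g=1$ and the stack is full, so $c^-=x$ and $c^+=x+\delta$. Moreover, $z=x+u$, where $u$ agrees with $\delta$ up to some coordinate and vanishes afterwards. Since $B$ is triangular, $B(u,x+u)=B(u,x+\delta)$. Therefore

$$
E(x+u)-E(x)=B(u,x+u)+B(x,u)=B(u,c^+)+B(c^-,u),
$$

and $\hat E=E(x)=E(\phi)$. The same cases give the formula for $\phi$.

On any string, the entries of $u$ and $c^\pm$ have absolute value at most $1+2K\le N$. Thus $|\hat E-E(0)|\le3N^2\|E\|$, which gives the last claim. ∎

It remains to enforce validity without creating traps.

**Lemma 6.** *There is an explicit quadratic polynomial $P$ with integer coefficients and values in $[0,O(N^5)]$ that vanishes exactly on the valid strings. At every invalid string, some flip lowers $P$.*

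The polynomial and the proof are in Appendix C. Our reformulation is

$$
\tilde E^{(o)}=\widehat{E^{(o)}},\qquad
\tilde E^{(p)}=\widehat{E^{(p)}}+\big(6N^2\|E^{(p)}\|+1\big)P . \tag{4}
$$

*Proof of Theorem 4.* By Lemma 5, a flip that lowers $P$ also lowers $\tilde E^{(p)}$, and a flip that raises $P$ also raises it. From an invalid string we can therefore descend strictly to a valid one, where $\tilde E^{(p)}=E^{(p)}\circ\phi\ge0$. So $\tilde E^{(p)}$ is nonnegative, and its zero set $S$ consists of the valid strings with $\phi\in\mathcal F$. On this set, $\tilde E^{(o)}=E^{(o)}\circ\phi$.

Cut every tunnel at its jump. The valid strings that decode to $x$ then form a tree, the *fiber* of $x$, with center $[x]$ and legs of at most $\ell$ edges. Both terms in (4) are constant on each fiber. From any $y\in S$ we can walk to its hub and then through the tunnel to $[x']$. This proves (a).

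For each move $\delta_k$ applicable at $x$, the fiber contains the first part of the tunnel leaving $[x]$. It also contains the second part of the tunnel of $-\delta_k$ arriving at $[x]$. Together these have $4n+3d_k+23$ strings. The fiber thus has $w(x)$ elements, which proves (b).

For (c), define the *limit chain*. It uses the same proposals as the solver. It accepts flips that lower $\tilde E^{(p)}$, rejects flips that raise it, and applies the Metropolis rule for $\tilde E^{(o)}$ to the rest.

One flip changes $\tilde E^{(o)}$ by at most $L$, and $M\ge L$. The solver therefore differs from the limit chain only in accepting penalty-raising flips, which happens with probability at most $\frac12e^{-\beta(M-L)}$ per step. By (2), the two can be coupled to agree for all $T$ steps, except with probability $\epsilon/2$.

In Appendix D we prove two facts about the limit chain. It enters $S$ within $T_0\Theta$ steps, except with probability $\epsilon/4$ (Lemma 8). On $S$, which it never leaves, its spectral gap is at least $\lambda=\gamma_\beta/(10\ell^2N)$ (Lemma 7).

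A lazy reversible chain with gap at least $\lambda$, started at $y$, is within $\frac12\mu_\beta(y)^{-1/2}e^{-\lambda t}$ of stationarity after $t$ steps [17]. Since $\mu_\beta(y)\ge2^{-N}e^{-\beta\|E^{(o)}\|}$, this is at most $\epsilon/4$ for $t\ge\Theta/\lambda$. Adding the three errors proves (c). ∎

We make three comments.

(i) On the hubs, the new QUBO coincides with $(\mathrm P_M)$. The usual barriers are still present, and the tunnels bypass them.

(ii) The coupling works for every schedule with $\beta_t\ge\beta$. For $M$ as in (2), the law of the whole annealing trajectory is within $\epsilon/2$ of a law that does not depend on $M$.

(iii) The threshold in (2) is a crude norm bound. Overestimating the weight costs no steps, so the hard quantity $M^*_\eta$ never has to be approximated.

### C. Application to the benchmark constraints

**One-hot constraints (number partitioning).** Take $m$ variables with $q$ values each, and allow any variable to change to any other value. Then $K=mq(q-1)$, $d_k=2$ and $N=O(mq^2)$. Single flips satisfy (D), and $w$ is constant on $\mathcal F$. For $q\ge3$ the move graph contains a triangle. A closed walk of odd length is never balanced, so no affine encoding is barrier-free.

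The instance of Proposition 1 has $q=2$. Its move chain is a product of two-state chains and has $\gamma_\beta\ge1/(4m)$. At $\beta=\ln(100m)$, the optimal points carry $\pi_\beta$-probability at least $0.99$. The reformulation (4) therefore solves it in polynomial time for all weights in (2), whereas $(\mathrm P_M)$ needs exponential time for every weight and schedule.

**Permutation constraints (traveling salesman).** For $n_v$ cities, allow any two cities to exchange their time slots. Then $K=2\binom{n_v}{2}^2$ and $d_k=4$. Each permutation admits $\binom{n_v}{2}$ moves, so $w$ is constant.

To obtain (D), add to the standard penalty the number of pairs of ones that share a row or column. Suppose a one lies in a row with sum $\rho$ and a column with sum $\sigma$, where $\rho+\sigma\ge3$. Deleting it changes the standard penalty by $6-2(\rho+\sigma)\le0$ and lowers the added term. If there is no such one, an infeasible string has an empty row and an empty column. Inserting a one at their intersection lowers the penalty by $2$.

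The six orders of three cities are joined by nine exchanges, which have distinct supports. Any cycle among them is unbalanced, so Theorem 3 again excludes affine encodings.

**Budget constraints (portfolio optimization).** Let $m$ integers of $\kappa$ bits each sum to $2^\kappa-1$. Incrementing an integer uses one of $\kappa$ carry patterns. Take all increments, decrements and unit transfers as moves, so that $K=O(\kappa^2m^2)$ and $d_k\le2\kappa$. Increments and decrements satisfy (D).

Here $w$ need not be constant. Conditioning $\mu_\beta$ on the hubs, an event of probability at least $1/(K\ell)$, gives exactly $\pi_\beta$. Passing one unit around three assets is a triangle, so affine encodings fail for $m\ge3$.

## Discussion

For single-flip Metropolis solvers, the upper limit on the penalization weight depends on the reformulation. Affine encodings cannot be barrier-free when the moves contain an unbalanced cycle. A quadratic decoder removes the barrier for every move list and every quadratic objective. The good weights then contain a half-line, as the Gibbs model of Ref. [1] predicts.

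The guarantee is relative to the move chain, whose gap can be exponentially small on hard instances. Our bound on the slowdown is $O(n^2N)$, where one factor comes from diffusion along a tunnel and the other from choosing a bit at random. The construction also uses dense couplings and large, though polynomially bounded, coefficients. It does not address hardware that loses precision when $M$ grows, and we have not tested it numerically.

It remains open whether sparse problems admit a constant slowdown, and whether comparable guarantees hold for parallel-trial dynamics or quantum annealing.

## Appendix A: No weight or schedule rescues the standard reformulation

We prove Proposition 1. For $T>2^m$ the bound exceeds one, so assume $T\le2^m$.

The energy is a sum over $2m$ pairs of bits. Generate each step by first choosing a pair uniformly and then proposing each of its two bits with probability $1/4$. Conditioned on the sequence of chosen pairs, the pairs evolve independently. Each undergoes at most $T$ updates at prescribed temperatures.

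It suffices to find $m$ pairs that, at any fixed time, are each in an optimal feasible state with conditional probability at most $3/4$. Independence and a union bound over the $T+1$ times then give the claim.

**Case $M\le m+3$.** Let $a$ be the probability that $(x_{j,1},x_{j,2})$ is feasible. The flip from a feasible state to $00$ changes the energy by $M-(m+3)\le0$ and is always accepted. An infeasible state becomes feasible with probability at most $1/2$. One update therefore gives

$$
a'\le\tfrac34a+\tfrac12(1-a).
$$

Initially $a=1/2$, so $a\le2/3$ at all times.

**Case $M>m+3$.** The states $10,01,00,11$ of $(x_{j,3},x_{j,4})$ have energies $0,1,M,M+1$. Let $p$ and $\bar p$ be the probabilities of $10$ and $01$, and put $\Delta=p-\bar p$.

All flips out of $00$ and $11$ are accepted, so the two feasible states receive equal inflow. Their escape probabilities are $\zeta$ and $e^\beta\zeta$, where

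$$
\zeta=\tfrac14\big(e^{-\beta M}+e^{-\beta(M+1)}\big)\le\tfrac12 .
$$

Hence

$$
\Delta'=(1-\zeta)\Delta+(e^\beta-1)\zeta\,\bar p,\qquad \bar p\le\tfrac12(1-\Delta).
$$

If $e^\beta\le2$, then $\Delta'\le(1-\frac32\zeta)\Delta+\frac12\zeta\le\max\{\Delta,\frac13\}$. If $e^\beta>2$, then $e^\beta\zeta\le2^{-M}$, so $\Delta'\le\max\{\Delta,0\}+2^{-M}$.

Initially $\Delta=0$. Thus $\Delta\le\frac13+T2^{-M}\le\frac13+\frac18$ at all times, and $p\le\frac12(1+\Delta)<\frac34$. ∎

## Appendix B: The winding obstruction for affine encodings

### 1. Proof of Theorem 3

Suppose that $\phi(y)=v_0+\sum_{j=1}^Ny_jv_j$ is barrier-free. Let $x=\phi(y)$, and let $x'$ be a neighbor of $x$ in the move graph. Let $D$ be the set of coordinates where $x$ and $x'$ differ. The function

$$
z\longmapsto\sum_{i\notin D}(z_i\oplus x_i)+\sum_{i,j\in D}\big((z_i\oplus x_i)-(z_j\oplus x_j)\big)^2
$$

is quadratic and nonnegative on the cube, and it vanishes only at $x$ and $x'$. Up to a constant, it is an objective of the form (P). Definition 2 therefore gives a path from $y$ to $\phi^{-1}(x')$ that stays in $\phi^{-1}(\{x,x'\})$. By concatenating such paths, we can lift any walk in the move graph.

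For a move $\delta$, define

$$
\omega_\delta(y)=\sum_{j:\,v_j=\delta}y_j-\sum_{j:\,v_j=-\delta}y_j .
$$

A flip that changes $\phi$ by $\pm\delta$ changes $\omega_\delta$ by $\pm1$. All other flips leave $\omega_\delta$ unchanged. Along a lifted walk, $\omega_\delta$ therefore changes by the number of uses of $\delta$ minus the number of uses of $-\delta$.

If a closed walk is unbalanced in $\delta$, lifting $N+1$ repetitions of it changes $\omega_\delta$ by more than $N$ in absolute value. This is impossible on $\{0,1\}^N$.

Conversely, suppose that all closed walks are balanced. Fix $x_0\in\mathcal F$ and one representative $\delta$ of each pair $\pm\delta$. Let $\nu_\delta(x)$ be the net number of uses of $\delta$ on a walk from $x_0$ to $x$. Balance makes this independent of the walk.

Write each integer $\nu_\delta(x)-\min_{\mathcal F}\nu_\delta$ in unary, as a block of ones followed by zeros. Let $S$ be the set of resulting strings. The decoder $x=x_0+\sum_\delta\nu_\delta\,\delta$ is affine and bijective, and every move is a single flip. This encoding is barrier-free. We make no claim here about its size or about a quadratic penalty for it. ∎

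### 2. Consequences for one-hot variables

Consider one variable with $q\ge3$ values and all changes of value allowed. The move chain has $\gamma_\beta\ge1/K$ for every objective and temperature, because $\min\{\pi_\beta(a),\pi_\beta(a')\}\ge\pi_\beta(a)\pi_\beta(a')$.

In any affine encoding, the proof above yields values $a\ne a'$ and a string $y\in\phi^{-1}(a)$ that cannot reach $\phi^{-1}(a')$ within $\phi^{-1}(\{a,a'\})$. Give cost $1$ to $a$, cost $0$ to $a'$, and cost $H>1$ to all other values. In the limit $M\to\infty$, the solver started at $y$ finds the optimum within $T$ steps with probability at most $Te^{-\beta(H-1)}$. Thus the obstruction causes an exponential slowdown.

Next, suppose that two one-hot variables have separate encodings $(S_1,\phi_1)$ and $(S_2,\phi_2)$. Suppose also that each interaction $\mathbf 1[\phi_1=a]\,\mathbf 1[\phi_2=a']$ agrees on $S_1\times S_2$ with some quadratic polynomial $G$. Choose $y',y''\in S_2$ with $\phi_2(y')=a'\ne\phi_2(y'')$. Then $G(y,y')-G(y,y'')$ is affine in $y$ and equals $\mathbf 1[\phi_1(y)=a]$ on $S_1$. This holds for every $a$, so $\phi_1$ is affine.

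## Appendix C: A penalty without traps

We prove Lemma 6. Let $m_v$ be the number of bits that disagree with the prescriptions of the clock vertex $v$. It is an affine function of the bits. Define

$$
\begin{aligned}
P_3&=1-\sum_v\tau_v+\sum_{\{v,v'\}\text{ adjacent}}\tau_v\tau_{v'}+2\sum_{\{v,v'\}\text{ nonadjacent}}\tau_v\tau_{v'},\\
P_2&=\sum_v\tau_v\,m_v,\\
P_1&=\sum_{j=1}^{2n}\big[s_j^1(1-z_{i(j)})+s_j^0z_{i(j)}\big],\\
P_0&=\sum_{v\text{ full}}\tau_v\sum_{j=1}^{2n}(1-a_j)+\sum_{j=1}^{2n-1}(2n-j)\,a_{j+1}(1-a_j),
\end{aligned}
$$

where the sums in $P_3$ run over pairs of distinct vertices. Put

$$
P=W^3P_3+W^2P_2+WP_1+P_0,\qquad W=3N.
$$

All four terms vanish on valid strings, and $|P|=O(N^5)$.

One flip changes $P_2$ by at most $N$, $P_1$ by at most $2$, and $P_0$ by at most $N+10n$. Each of these bounds is at most $W-1$. A flip that lowers $P_i$ and leaves the terms of higher index unchanged therefore lowers $P$ by at least

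$$
W^i-(W-1)(W^{i-1}+\dots+1)=1 .
$$

For an invalid string, we find such a flip by considering the first condition that fails.

**(V1) fails.** If no vertex is lit, lighting one lowers $P_3$ by $1$. Otherwise two lit vertices are nonadjacent, since $\Gamma$ has no triangle. Extinguishing one of them changes $P_3$ by at most $1-2=-1$.

**(V2) fails.** Flip a bit that violates a prescription. The lit vertices do not prescribe opposite values, so $P_2$ decreases. The term $P_3$ is unchanged.

**(V3) fails.** Turn off an offending stack bit. This lowers $P_1$. No vertex prescribes a stack bit to be one, so $P_2$ and $P_3$ are unchanged.

**(V4) fails.** Now every $a_j$ is $0$ or $1$. There are two subcases.

Suppose that a vertex marked "full" is lit. Turn on the admissible bit of the first empty cell. No neighbor of a "full" vertex prescribes an empty stack, so (V1)–(V3) are preserved. The first sum in $P_0$ decreases, and the second does not increase.

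Otherwise the first sum is zero, and $a_j=0$, $a_{j+1}=1$ for some $j$. Turn off the bit in cell $j+1$. This preserves (V1)–(V3) and changes $P_0$ by at most $-(2n-j)+(2n-j-1)=-1$.

Thus every invalid string has a flip that lowers $P$. Repeating such flips must end at a valid string, where $P=0$. Hence $P\ge1$ on invalid strings. ∎

## Appendix D: Convergence of the limit chain

For a function $\psi$ and an edge $e=\{y,y'\}$ of the cube, write $(\nabla_e\psi)^2=(\psi(y)-\psi(y'))^2$.

**Lemma 7.** *On $S$, the limit chain has spectral gap at least $\gamma_\beta/(10\ell^2N)$.*

*Proof.* We drop the index $\beta$. On $S$ the chain is reversible with respect to $\mu$. Its Dirichlet form is $\Sigma(\psi)/(2N)$, where

$$
\Sigma(\psi)=\sum_{e=\{y,y'\}\subseteq S}\min\{\mu(y),\mu(y')\}\,(\nabla_e\psi)^2 .
$$

There is a constant $\theta$ with $\mu(y)=\theta\,\pi(\phi(y))$ for all $y\in S$. Put $\chi(x)=\psi([x])$. Comparing $\psi$ with the constant $\mathbb E_\pi\chi$ and using $w\le K\ell$ gives

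$$
\operatorname{Var}_\mu\psi\le2\sum_{y\in S}\mu(y)\big(\psi(y)-\chi(\phi(y))\big)^2+2K\ell\,\theta\operatorname{Var}_\pi\chi . \tag{5}
$$

Join each $y$ to its hub along its leg. These paths have at most $\ell$ edges, each edge is used by at most $\ell$ of them, and $\mu$ is constant along them. By Cauchy–Schwarz, the first sum in (5) is at most $\ell^2\Sigma(\psi)$.

For the second term, the variational definition of $\gamma$ gives

$$
\operatorname{Var}_\pi\chi\le\frac1{2K\gamma}\sum_{\substack{x\in\mathcal F,\ k\\ x+\delta_k\in\mathcal F}}\min\{\pi(x),\pi(x+\delta_k)\}\,\big(\chi(x)-\chi(x+\delta_k)\big)^2 .
$$

Each summand corresponds to a tunnel contained in $S$. These tunnels are edge-disjoint and have at most $\ell$ edges. Every string in such a tunnel has $\mu$-weight at least $\theta\min\{\pi(x),\pi(x+\delta_k)\}$. Applying Cauchy–Schwarz along each tunnel yields

$$
\theta\operatorname{Var}_\pi\chi\le\frac{\ell}{2K\gamma}\,\Sigma(\psi).
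$$

Substituting into (5) and using $\gamma\le2$, we obtain

$$
\operatorname{Var}_\mu\psi\le\Big(2+\frac1\gamma\Big)\ell^2\,\Sigma(\psi)\le\frac{10\,\ell^2N}{\gamma}\cdot\frac{\Sigma(\psi)}{2N}.\qquad ∎
$$

**Lemma 8.** *Assume (D). From every string, the limit chain enters $S$ within $T_0\Theta$ steps with probability at least $1-\epsilon/4$, where $T_0$ is a fixed polynomial in $N$ and $\|E^{(p)}\|$.*

*Proof.* The chain never raises $\tilde E^{(p)}$. This is a nonnegative integer bounded by some $V=O\big(N^7(1+\|E^{(p)}\|)\big)$.

While the string is invalid, each step lowers $\tilde E^{(p)}$ with probability at least $1/(2N)$, by Lemma 6. The chain therefore reaches a valid string within $V\lceil2N\ln(8V/\epsilon)\rceil$ steps, except with probability $\epsilon/8$. It then stays valid, because a flip to an invalid string raises $\tilde E^{(p)}$.

Fix an integer $v\ge1$, and let $Y$ be the set of valid strings with $\tilde E^{(p)}=v$. Let $R$ be the transition kernel on $Y$, killed on leaving $Y$. It is self-adjoint with respect to the probability measure $\nu\propto e^{-\beta\tilde E^{(o)}}$ on $Y$. It is positive semidefinite because the chain is lazy.

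The set $Y$ is a union of fibers. By (D), each of these contains an *exit*, meaning a string with a flip that lowers the penalty. If a single flip lowers $E^{(p)}(x)$, the exit is $[x]$. If a move does, the exit is the last string before that move's jump. Choose one exit $y_F$ in each fiber $F$, and let $\nu_F$ be the constant value of $\nu$ on $F$. Keeping only the tree edges and the chosen exits in the Dirichlet form gives

$$
\langle\psi,(I-R)\psi\rangle_\nu\ge\frac1{2N}\sum_F\nu_F\Big[\psi(y_F)^2+\sum_{e\text{ tree edge of }F}(\nabla_e\psi)^2\Big].
$$

A fiber has at most $K\ell$ strings, each within $2\ell$ tree edges of its exit. By Cauchy–Schwarz,

$$
\langle\psi,\psi\rangle_\nu\le K\ell(2\ell+1)\cdot2N\,\langle\psi,(I-R)\psi\rangle_\nu\le6K\ell^2N\,\langle\psi,(I-R)\psi\rangle_\nu .
$$

Hence $\|R\|\le1-1/(6K\ell^2N)$. The probability of remaining in $Y$ for $t$ steps from $y$ is

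$$
(R^t\mathbf 1)(y)\le\nu(y)^{-1/2}\|R\|^t\le\exp\Big(N+\beta\|E^{(o)}\|-\frac{t}{6K\ell^2N}\Big).
$$

This is at most $\epsilon/(8\|E^{(p)}\|)$ once $t\ge6K\ell^2N\big(\Theta+\ln(8\|E^{(p)}\|)\big)$.

On valid strings, the penalty takes at most $\|E^{(p)}\|$ positive values, and the chain never returns to a value it has left. A union bound over these values adds at most $\epsilon/8$ to the failure probability. Since $K\le N$, $\ell=O(N)$ and $\Theta\ge1+\ln(1/\epsilon)$, the total time is at most $T_0\Theta$ for a fixed polynomial $T_0$. ∎
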